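# INTERPOLATION WITH A DEGREE CONSTRAINT AND AN INDEFINITE PICK MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Pick matrix is positive definite, the solutions of the scalar Nevanlinna–Pick problem with a degree constraint form a Euclidean space, parameterized by spectral zeros. We study the problem without the positivity assumption. Given $n+1$ arbitrary conditions in the unit disc, we consider the fractions $b/a$ of degree at most $n$, common factors allowed, that satisfy the linearized conditions and have positive real part on the unit circle. We prove that they form as many components as the Pick matrix has positive eigenvalues, and that each component is diffeomorphic to $\mathbb R^{2n}$, smoothly in the data. Under an explicit generic condition on the data, the spectral zero map on a component is proper, and its degree is, up to sign, the reduced Euler characteristic of a simplicial complex determined by the Pick matrices of the subproblems. The proof treats interpolation as a complex version of the central path equations of linear programming. For covariance extension the degree is, up to sign, a nonzero binomial coefficient. Hence Georgiou's theorem that spectral zeros can be assigned arbitrarily extends to every component, provided one Toeplitz determinant does not vanish. Uniqueness fails in general, and for distinct nodes existence can fail as well.

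**Key words.** Nevanlinna–Pick–Takagi interpolation, covariance extension, complexity constraints, foliations, complementarity problems, topological degree.

**AMS subject classifications.** Primary: 30E05, 55M25. Secondary: 47A57, 57R30, 90C33.

## 1. Introduction

Consider $n+1$ nodes $z_0,\dots,z_n$ in the open unit disc $\mathbb D$, not necessarily distinct, and an element $w$ of the space $\mathcal V$ of complex polynomials of degree at most $n$. We call a rational function $F$ an *interpolant* if it is finite with positive real part on the unit circle $\mathbb T$ and satisfies

$$F(z_k)=w(z_k),\qquad k=0,\dots,n, \tag{1.1}$$

with the corresponding derivatives matching at repeated nodes. The complexity constraint is $\deg F\le n$.

When poles in $\mathbb D$ are forbidden, this is the problem that Byrnes and Lindquist [9] solve as a generalized moment problem. It is solvable exactly when the Pick matrix is positive definite. The solutions then form a Euclidean leaf of a foliation, and each choice of spectral zeros selects one of them as the minimizer of a strictly convex functional.

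For all other data, poles in $\mathbb D$ are unavoidable. This is the setting of Takagi [21], which underlies Hankel-norm model reduction [1]. Convexity is no longer available. We ask what becomes of the leaves, and whether the spectral zeros can still be assigned.

Put $\beta(z)=\prod_{k=0}^n(z-z_k)$. For $a\in\mathcal V$, define $b\in\mathcal V$ by the linearized interpolation condition

$$b\equiv wa \pmod \beta, \tag{1.2}$$

and set

$$P_a=a\bar b+\bar ab\quad\text{on }\mathbb T. \tag{1.3}$$

Thus $2\operatorname{Re}(b/a)=P_a/|a|^2$, and $P_a$ lies in the space $\mathfrak P$ of real-valued trigonometric polynomials of degree at most $n$. Let $\mathfrak P_+$ be the cone of strictly positive ones. The *spectral zeros* of $P\in\mathfrak P_+$ are the $n$ zeros of the polynomial $z^nP(z)$ in $\mathbb D$. They determine $P$ up to a positive factor.

**Definition 1.1.** For $0\le j\le n$, let $\mathcal A_j(w)$ be the set of $a\in\mathcal V$ such that $P_a\in\mathfrak P_+$, $a(1)>0$, and $a$ has exactly $j$ zeros in $\mathbb D$. The *leaf* $\mathcal L_j(w)$ is the subset where $a(1)=1$. The *spectral zero map* is

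$$f_j:\mathcal A_j(w)\to\mathfrak P_+,\qquad f_j(a)=P_a. \tag{1.4}$$

An interpolant of degree at most $n$ with $j$ poles in $\mathbb D$ gives, in lowest terms, a point of $\mathcal L_j(w)$. Conversely, $a\in\mathcal A_j(w)$ gives an interpolant $b/a$ with at most $j$ poles in $\mathbb D$, provided $a$ vanishes at no node. This holds whenever no node is a spectral zero of $P_a$, because $a(z_k)=0$ forces $b(z_k)=0$.

Write $d\mu=d\theta/(2\pi|\beta(e^{i\theta})|^2)$. The *Pick form* $\Pi$ is the Hermitian form $a\mapsto\int P_a\,d\mu$ on $\mathcal V$. We write $\nu_+$ and $\nu_-$ for the numbers of positive and negative eigenvalues of a Hermitian form.

Our approach is suggested by the appearance of linear programming next to interpolation in [9]. Suppose the nodes are distinct, and use the coordinates $u\in\mathbb C^{n+1}$ given by $a=\sum_k u_k\beta/(z-z_k)$. Then $b$ has coordinates $w_ku_k$, where $w_k=w(z_k)$, and the Pick form is $u^*\Pi u$ with

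$$\Pi_{lk}=\frac{w_k+\bar w_l}{1-z_k\bar z_l}. \tag{1.5}$$

On $\mathbb T$ the functions $\alpha_k=(z+z_k)/(z-z_k)$ satisfy

$$\alpha_k+\bar\alpha_l=\frac{2(1-z_k\bar z_l)}{(z-z_k)(\bar z-\bar z_l)}.$$

Expanding (1.3) therefore gives $P_a=|\beta|^2\operatorname{Re}\sum_k\tau_k\alpha_k$, where

$$u_k\bar v_k=\tau_k,\quad k=0,\dots,n,\qquad v=\Pi u. \tag{1.6}$$

The vectors $\tau$ with real sum are linear coordinates on $\mathfrak P$. Indeed, the dimensions agree, and if $\operatorname{Re}\sum\tau_k\alpha_k=0$ on $\mathbb T$, then $\sum\tau_k\alpha_k$ is an imaginary constant whose value at infinity is real, so $\tau=0$.

The equations (1.6) are a complex analogue of the weighted central path equations of [9, Example 3.9]. Their solutions with all $u_k\ne0$ are the critical points of the multivalued functional

$$J_\tau(u)=u^*\Pi u-2\operatorname{Re}\sum_k\tau_k\log u_k .$$

We shall count solutions by pivoting on principal submatrices of $\Pi$.

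In Section 2 we leave the spectral zeros free and make no assumption on the data. We show that $\mathcal L_j(w)$ is nonempty exactly when $\nu_+(\Pi)\ge n+1-j$. It is then diffeomorphic to $\mathbb R^{2n}$, and the leaves fit together into a global product.

In Section 3 we compute the degree of $f_j$. Under a regularity condition, which holds whenever the Pick forms of all subproblems are nonsingular, $f_j$ is proper and its degree is $\sum_R(-1)^{|R|}$. The sum is over the sets $R$ of nodes whose removal leaves at least $n+1-j$ positive eigenvalues.

In Section 4 we apply this formula. For covariance extension, regularity reduces to the nonvanishing of one determinant, and the degree on a nonempty leaf is never zero. For distinct nodes, nonzero principal minors and one negative eigenvalue, we decide exactly when $f_1$ is onto. We also obtain a theorem on positive real interpolation that needs no Pick condition.

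## 2. The problem with free spectral zeros

Fix the nodes. Let $N_j$ be the open set of $w\in\mathcal V$ for which $\nu_+(\Pi)\ge n+1-j$, and let

$$M_j=\{(w,a)\mid a\in\mathcal L_j(w)\},$$

an open subset of $\mathcal V\times\{a\mid a(1)=1\}$.

**Theorem 2.1.** *For arbitrary nodes in $\mathbb D$ and $0\le j\le n$,*

(i) *$\mathcal L_j(w)$ is nonempty if and only if $w\in N_j$;*

(ii) *there is a diffeomorphism $M_j\to N_j\times\mathbb R^{2n}$ that preserves $w$.*

*In particular, for every $w$ the set $\{a\mid a(1)=1,\ P_a>0\}$ has exactly $\nu_+(\Pi)$ components, each diffeomorphic to $\mathbb R^{2n}$.*

**Example 2.2.** (*White noise.*) If $w=\frac12$, then $P_a=|a|^2$, and $\mathcal L_j(w)$ consists of the normalized polynomials with $j$ zeros in $\mathbb D$ and none on $\mathbb T$. A generic $P$ has $\binom nj$ such spectral factors. So the spectral zeros cannot in general serve as coordinates in (ii).

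We shall instead realize each leaf as a set of eigenvectors. Give $\mathcal V$ the inner product $\langle x,y\rangle=\int x\bar y\,d\mu$, and let $Z$ be multiplication by $z$ modulo $\beta$. Its eigenvalues are the nodes. For $y\in\mathcal V$, the Fourier series of $y/\beta$ contains only negative powers. Hence $\beta h$ is orthogonal to $\mathcal V$ in $L^2(\mu)$ whenever $h$ is analytic on the closed disc. It follows that

$$\int\phi\,x\bar y\,d\mu=\langle\phi(Z)x,y\rangle \tag{2.1}$$

for $x,y\in\mathcal V$ and all polynomials $\phi$. Put $W=w(Z)$. Then $b=Wa$, the Pick form is represented by the operator $\Pi=W+W^*$, and

$$\int\phi P_a\,d\mu=\langle\phi(Z)a,\Pi a\rangle. \tag{2.2}$$

Let $\ell(x)$ be the coefficient of $z^n$ in $x$. The orthogonal decomposition $zx=Zx+\ell(x)\beta$ gives

$$\|x\|^2-\|Zx\|^2=|\ell(x)|^2. \tag{2.3}$$

Consider the open convex cone of Lyapunov operators

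$$\mathcal K=\{D=D^*\mid D-Z^*DZ>0\}.$$

Since $Z$ is stable, the map $D\mapsto D-Z^*DZ$ is invertible and every $D\in\mathcal K$ is positive definite. Moreover, $\mathcal K$ consists precisely of the operators

$$D=\sum_{k=0}^n g_k(Z)^*g_k(Z),\qquad g_0,\dots,g_n\text{ a basis of }\mathcal V. \tag{2.4}$$

To see this, note that by (2.3) the quadratic form of $D-Z^*DZ$ is $\sum_k|\ell(g_k(Z)x)|^2$. The pairing $(g,x)\mapsto\ell(g(Z)x)$ is nondegenerate, as one sees by taking $g=z^{n-\deg x}$. So these sums are exactly the positive definite forms.

**Lemma 2.3.** *Let $a\ne0$. Then $P_a\in\mathfrak P_+$ if and only if $\Pi a=Da$ for some $D\in\mathcal K$.*

*Proof.* Let $\delta=\gcd(a,\beta)$. The subspace $\mathcal I=\{g(Z)a\mid g\in\mathcal V\}$ consists of the multiples of $\delta$ in $\mathcal V$.

Suppose $\Pi a=Da$ with $D$ as in (2.4), and put $\sigma_k=g_k(Z)a$. By (2.1) and (2.2), the real functions $P_a$ and $\sum|\sigma_k|^2$ have the same moments, so they coincide. The $\sigma_k$ span $\mathcal I$, which contains $\delta$. They therefore have no common zero on $\mathbb T$, and $P_a>0$.

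Conversely, suppose that $P_a>0$ but $\Pi a\notin\mathcal Ka$. The set $\mathcal Ka$ is an open convex cone in the real space $\{Xa\mid X=X^*\}$, which contains $\Pi a$. By separation there is an $x\in\mathcal V$ with

$$\operatorname{Re}\langle x,\Pi a\rangle\le0<\operatorname{Re}\langle x,Da\rangle\qquad\text{for all }D\in\mathcal K. \tag{2.5}$$

By (2.4), the Hermitian form $q(g)=\operatorname{Re}\langle g(Z)x,g(Z)a\rangle$ is positive semidefinite and nonzero.

If $g(Z)a=0$, then $q(g)=0$, so $g$ lies in the kernel of $q$. This means that $g(Z)x\perp\mathcal I$. Thus $\{g(Z)x\mid g(Z)a=0\}$ is a $Z$-invariant subspace orthogonal to $\mathcal I$. Every nonzero invariant subspace contains an eigenvector $\beta/(z-z_k)$, and the inner products $1/(1-z_k\bar z_l)$ of these eigenvectors never vanish. The subspace is therefore zero. Taking $g=\beta/\delta$ shows that $x\in\mathcal I$, say $x=\phi(Z)a$.

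By (2.1), $\sigma\mapsto\int(\operatorname{Re}\phi)|\sigma|^2d\mu$ is now a nonzero positive semidefinite form on $\mathcal I$. Since $a,b\in\mathcal I$, we have $P_a=|\delta|^2P'$, where $P'>0$ has degree at most $n'=n-\deg\delta$. Apply the Fejér–Riesz theorem to $P'-\epsilon\sum_{k=0}^{n'}|z^k|^2$ for small $\epsilon>0$. This expresses $P_a$ as a sum of terms $|\sigma|^2$ over a spanning set of $\mathcal I$. Hence

$$\operatorname{Re}\langle x,\Pi a\rangle=\int(\operatorname{Re}\phi)P_a\,d\mu>0,$$

contrary to (2.5). □

**Lemma 2.4.** *Let $D\in\mathcal K$, and let $\lambda_0\le\dots\le\lambda_n$ be the eigenvalues of the problem $\Pi a=\lambda Da$. If $\lambda_j>0$, then $\lambda_j$ is simple, and its eigenvector, suitably scaled, belongs to $\mathcal L_j(w)$.*

*Proof.* By Lemma 2.3, every eigenvector $a$ for $\lambda_j$ has $P_a>0$, and so has no zero on $\mathbb T$. An eigenspace of dimension at least two would contain a nonzero $a$ with $a(1)=0$. Thus $\lambda_j$ is simple. It follows that the number of zeros of the eigenvector in $\mathbb D$ is constant under any deformation of the nodes, $w$ and $D$ that keeps $\lambda_j$ positive.

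By Sylvester's law of inertia, $\lambda_j>0$ means that $\nu_+(\Pi)\ge n+1-j$. This persists along the segment from $w$ to $\frac12$, where the Pick operator is $(1-t)\Pi+tI$. Next move all nodes to the origin, keeping the basis in (2.4) fixed. Finally, move $D$ within $\mathcal K$ to the operator $z^k\mapsto(n+1-k)z^k$. The eigenvector for $\lambda_j$ is then $z^j$. □

*Proof of Theorem 2.1.* If $w\in N_j$, Lemma 2.4 produces a point of $\mathcal L_j(w)$. Conversely, by Lemma 2.3 every $a\in\mathcal L_j(w)$ is an eigenvector with eigenvalue $1$ for some $D\in\mathcal K$. By Lemma 2.4 this eigenvalue is $\lambda_j$. This proves (i).

For (ii), put

$$\mathcal K_1=\{D\in\mathcal K\mid\operatorname{tr}(D-Z^*DZ)=n+1\},\qquad \Psi(D)=-\log\det(D-Z^*DZ).$$

On $\mathcal K_1$ the function $\Psi$ has positive definite Hessian and compact sublevel sets. Its only critical point is the minimum $D_*$, where $D_*-Z^*D_*Z=I$ and $\Psi=0$. Let $e_w(D)$ be the normalized eigenvector for $\lambda_j$. By the lemmas, $e_w$ maps $\mathcal K_1$ onto $\mathcal L_j(w)$, and it is smooth in $(w,D)$.

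Fix $a\in\mathcal L_j(w)$ and set $E=\{X=X^*\mid Xa\in\mathbb R\,\Pi a\}$. The vectors $Xa$, for Hermitian $X$, fill a real space of dimension $2n+1$, so $E$ has codimension $2n$. Since $\langle\Pi a,a\rangle>0$, Lemma 2.4 gives

$$e_w^{-1}(a)=\mathcal K_1\cap E.$$

In particular the fibres are convex. Differentiating $(\Pi-\lambda D)a=0$ shows that the kernel of $de_w$ lies in $E$. Also, $E$ is transverse to $\mathcal K_1$, because it contains the radial direction $D$. Hence $de_w$ has rank $2n$, and $e_w$ is a submersion.

Define

$$\psi(w,a)=\min\{\Psi(D)\mid D\in\mathcal K_1,\ e_w(D)=a\}.$$

The minimizer $s_w(a)$ is the only critical point of $\Psi$ on the fibre and is nondegenerate. By the implicit function theorem it is smooth in $(w,a)$. At $s_w(a)$ we have $d\Psi=d_a\psi\circ de_w$, since the two sides agree on the fibre directions and on the image of $ds_w$. Therefore $\psi(w,\cdot)$ has exactly one critical point, $a_*(w)=e_w(D_*)$. It is a nondegenerate minimum, because $s_w$ is an immersion. Moreover, for compact $C\subset N_j$, the set $\{(w,a)\mid w\in C,\ \psi\le t\}$ is compact, being the image of $C\times\{\Psi\le t\}$.

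Use $x=a-a_*(w)\in\mathbb R^{2n}$ as a coordinate on the leaves. Near $x=0$, Taylor's formula shows that the radial vector field $V=x$ satisfies

$$\psi\le V\psi\le3\psi. \tag{2.6}$$

Away from $x=0$, the field $2\psi\nabla_x\psi/|\nabla_x\psi|^2$ satisfies (2.6). A partition of unity gives a field $V$ on $M_j$ that is tangent to the leaves, is radial near $x=0$, and satisfies (2.6) everywhere.

By (2.6) and compactness of sublevel sets, the flow $\varphi_t$ of $V$ is complete, and $\varphi_{-t}$ tends to $x=0$ locally uniformly as $t\to\infty$. Thus

$$h(w,a)=e^t\,x(\varphi_{-t}(w,a))$$

is independent of $t$ for large $t$, locally uniformly. It is smooth, and on each leaf it is an injective local diffeomorphism. It maps the leaf onto $\mathbb R^{2n}$, because $h=x$ near $x=0$ and $h\circ\varphi_t=e^th$. The required diffeomorphism is $(w,a)\mapsto(w,h(w,a))$. □

Several ingredients of this proof have classical forms. Lemma 2.3 is a strict version of the Kalman–Yakubovich lemma [18]. Eigenvector descriptions of rational models go back to Takagi [21] and to Mullis and Roberts [20], and the zero count in Lemma 2.4 resembles that for Schmidt vectors [1]. Lifting to a convex set of Lyapunov certificates has been used to study connectivity of sets of controllers [22]. For $j=0$, the fact that the leaves are Euclidean is due to Byrnes and Lindquist [7, 8].

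The lowest nonempty leaf is the one relevant to Takagi's problem.

**Corollary 2.5.** *Suppose $\nu_+(\Pi)\ge1$, and put $\kappa=n+1-\nu_+(\Pi)$. No interpolant, of any degree, has fewer than $\kappa$ poles in $\mathbb D$. If $a\in\mathcal A_\kappa(w)$ vanishes at no node, then $b/a$ is an interpolant with exactly $\kappa$ poles in $\mathbb D$, and $a$ is determined by $b/a$ and $P_a$.*

*Proof.* Let $F$ be an interpolant with $i$ poles in $\mathbb D$. The $x\in\mathcal V$ for which $Fx$ is analytic in $\mathbb D$ form a subspace of codimension at most $i$. For such $x\neq0$ we have $Fx\equiv Wx$ modulo $\beta$, so

$$\langle\Pi x,x\rangle=2\int(\operatorname{Re}F)|x|^2d\mu>0.$$

Hence $i\ge\kappa$. For $a$ as stated, the common factor of $a$ and $b$ can then have no zero in the closed disc. Its modulus on $\mathbb T$ is determined by $b/a$ and $P_a$, and the remaining constant phase is fixed by $a(1)>0$. □

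## 3. A complementarity approach to prescribed spectral zeros

Throughout this section, $R$ and $S$ denote complementary subsets of $\{0,\dots,n\}$, and $\beta_S=\prod_{k\in S}(z-z_k)$. The *subproblem* $S$ has the nodes $z_k$, $k\in S$, the data $w$ modulo $\beta_S$, and the degree bound $|S|-1$. Let $\Pi_S$ be its Pick form. If $a=\beta_Ra'$, then $b=\beta_Rb'$ and $P_a=|\beta_R|^2P_{a'}$, where $b'$ and $P_{a'}$ refer to the subproblem. Thus $\Pi_S$ is the restriction of $\Pi$ to the multiples of $\beta_R$. For distinct nodes it is a principal submatrix of (1.5). Put

$$\Delta_j=\{R\mid\nu_+(\Pi_S)\ge n+1-j\}. \tag{3.1}$$

This family is closed under taking subsets, so it is a simplicial complex.

**Definition 3.1.** The data $(z_0,\dots,z_n,w)$ are *$j$-regular* if no $\Pi_S$ has its $(n+1-j)$-th largest eigenvalue equal to zero.

The $j$-regular data form an open set on which $\Delta_j$ is locally constant. The set is dense, since replacing $w$ by $w+\epsilon$ adds $2\epsilon I$ to each Pick operator.

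The set $\mathcal A_j(w)$ is open in the real space $\{a\in\mathcal V\mid a(1)\in\mathbb R\}$. This space and $\mathfrak P$ both have dimension $2n+1$. We orient them so that $a\mapsto|a|^2$ has positive Jacobian at $a=1$. We use the standard properties of Brouwer degree [13]: it is the signed count of preimages of a regular value, it is invariant under proper deformations, and a proper map of nonzero degree into a connected target is onto.

**Theorem 3.2.** *If the data are $j$-regular, then $f_j:\mathcal A_j(w)\to\mathfrak P_+$ is proper, and*

$$\deg f_j=\sum_{R\in\Delta_j}(-1)^{|R|}. \tag{3.2}$$

*If this number is nonzero, then $P_a=P$ has a solution $a\in\mathcal A_j(w)$ for every $P\in\mathfrak P_+$. For $P$ in an open dense set it has at least $|\deg f_j|$ solutions.*

We first prove properness, uniformly in the data.

**Lemma 3.3.** *Suppose a sequence of data converges to $j$-regular data. Let $a^{(i)}$ belong to the corresponding sets $\mathcal A_j$, and suppose $P_{a^{(i)}}\to P\in\mathfrak P_+$. Then a subsequence of $a^{(i)}$ converges to a point of $\mathcal A_j$ for the limiting data.*

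*Proof.* Any finite limit point $a$ has $P_a=P$. It has no zero on $\mathbb T$, and so lies in $\mathcal A_j$. We must therefore exclude $\|a^{(i)}\|\to\infty$. In that case, normalizing and passing to a subsequence gives a limit $a\ne0$ with $P_a=0$.

Choose $\gamma>0$ so that $\gamma+w(z_k)\ne0$ for all $k$, and put

$$q=\gamma a+b,\qquad r=\gamma a-b.$$

Then $q=(\gamma+W)a\ne0$, and $|q|^2-|r|^2=2\gamma P_a=0$ on $\mathbb T$. Along the sequence, $\operatorname{Re}(q^{(i)}/a^{(i)})>0$ on $\mathbb T$, so $q^{(i)}$ has exactly $j$ zeros in $\mathbb D$. By Hurwitz's theorem, $q$ has at most $j$ zeros in the open disc and at least $j$ in the closed disc.

Choose $R$ with $\beta_R=\gcd(a,\beta)$. Then $S$ is nonempty, $\beta_R$ divides $a$, $q$ and $r$, and neither $a/\beta_R$ nor $q/\beta_R$ vanishes at a node of $S$. The function $r/q$ is unimodular on $\mathbb T$. It has at most $j-|R|$ poles in $\mathbb D$, and at most $n-j$ poles outside the closed disc, including infinity. Hence $r/q=B_1/B_2$ for coprime finite Blaschke products with

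$$\deg B_1\le n-j,\qquad\deg B_2\le j-|R|,$$

and $B_2$ vanishes at no node of $S$.

Let $Z$ and $W$ now refer to the subproblem $S$. Divide the identity $rB_2=qB_1$ by $\beta_R$, reduce modulo $\beta_S$, and cancel the invertible factor $a/\beta_R$. This gives

$$(\gamma-W)B_2(Z)=(\gamma+W)B_1(Z).$$

The operator $X=(\gamma+W)^{-1}B_2(Z)$ is invertible, and

$$2\gamma X^*\Pi_SX=\big(I-B_1(Z)^*B_1(Z)\big)-\big(I-B_2(Z)^*B_2(Z)\big).$$

For any finite Blaschke product $B$, the operator $I-B(Z)^*B(Z)$ is positive semidefinite of rank at most $\deg B$. Indeed, for a single factor it is congruent to $I-Z^*Z$, which has rank one by (2.3), and the general case follows by telescoping. Therefore

$$\nu_+(\Pi_S)\le n-j,\qquad\nu_-(\Pi_S)\le j-|R|.$$

The second inequality says that $\Pi_S$ has at least $n+1-j$ nonnegative eigenvalues. Its $(n+1-j)$-th largest eigenvalue is thus zero, contrary to $j$-regularity. □

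Next we solve (1.6) for $\tau=e_0=(1,0,\dots,0)$. This corresponds to

$$P^\circ=(1-|z_0|^2)\prod_{k=1}^n|z-z_k|^2\in\mathfrak P_+ .$$

For $k\geq1$, the equations become the complementary slackness conditions $u_k\bar v_k=0$.

**Lemma 3.4.** *Suppose the nodes are distinct and all principal minors of $\Pi$ are nonzero. If $a\in f_j^{-1}(P^\circ)$, then $R=\{k\mid u_k=0\}$ satisfies*

$$0\notin R,\qquad R\in\Delta_j,\qquad R\cup\{0\}\notin\Delta_j. \tag{3.3}$$

*If all minors of $\Pi$ are nonzero, then each $R$ satisfying (3.3) arises from exactly one such $a$. The Jacobian of $f_j$ there is nonzero and has sign $(-1)^{|R|}$.*

*Proof.* Let $u$ solve (1.6) with $\tau=e_0$, and let $S$ be its support. Then $0\in S$, and $v_k=0$ for $k\in S':=S\setminus\{0\}$. Hence

$$u_S=v_0\Pi_S^{-1}e_0,\qquad|v_0|^2\rho=1,\qquad\rho:=(\Pi_S^{-1})_{00}=\frac{\det\Pi_{S'}}{\det\Pi_S}. \tag{3.4}$$

So $\rho>0$, which by interlacing is equivalent to $\nu_+(\Pi_S)=\nu_+(\Pi_{S'})+1$. Conversely, any $S\ni0$ with $\rho>0$ gives a solution through (3.4). It is unique up to a phase, which is fixed by $a(1)>0$.

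We determine the leaf of this solution. Write $a=\beta_Ra'$, and let $j'$ be the number of zeros of $a'$ in $\mathbb D$. Work in the subproblem $S$. Lemma 2.3 gives $D_1\in\mathcal K$ such that $\Pi_S-D_1$ annihilates $a'$. The Hermitian form $D_0=|u_0|^2/\rho$ has the same property, and it lies in the closure of $\mathcal K$ because $Z$ is diagonal in the coordinates $u$. Put $D_t=(1-t)D_0+tD_1$.

For $0<t\le1$, Lemma 2.4 shows that $\Pi_S-D_t$ has nullity one and $j'$ negative eigenvalues. For $t=0$ it is singular and contains the nonsingular principal submatrix $\Pi_{S'}$. It therefore has nullity one and $\nu_-(\Pi_{S'})$ negative eigenvalues. Since the rank is constant in $t$,

$$j'=\nu_-(\Pi_{S'})=\nu_-(\Pi_S).$$

Thus $a$ has $|R|+\nu_-(\Pi_S)=n+1-\nu_+(\Pi_S)$ zeros in $\mathbb D$. The conditions $\rho>0$ and $a\in\mathcal A_j(w)$ together say that $\nu_+(\Pi_S)=n+1-j$ and $\nu_+(\Pi_{S'})=n-j$. By interlacing, this is (3.3).

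Now suppose all minors of $\Pi$ are nonzero. By Cramer's rule, the solution (3.4) has $u_k\ne0$ for $k\in S$ and $v_k\ne0$ for $k\in R$. In particular its support is exactly $S$.

It remains to compute the sign. The map $u\mapsto\tau$ is invariant under multiplication by a phase. Orient $\mathbb C^{n+1}/\mathbb R\,iu$ by the complex orientation and the vector $iu$. This orientation is respected by complex-linear changes of coordinates. At points with $a(1)>0$, it induces one fixed orientation of $\{a\mid a(1)\in\mathbb R\}$.

Use the complex-linear coordinates

$$y_k=v_k\quad(k\in S),\qquad y_k=u_k\quad(k\in R).$$

After a rotation, the solution is $y=(v_0,0,\dots,0)$ with $v_0>0$. The quotient is then identified with $\mathbb R\times\mathbb C^n$, with an orientation independent of $S$. At this point

$$d\tau_k=\bar v_k\,dy_k\quad(k\in R),\qquad d\tau_k=u_k\,d\bar y_k\quad(k\in S').$$

By homogeneity, the derivative of $\tau_0$ in the real direction $y_0$ is $2/v_0>0$. In the target coordinates $(\operatorname{Re}\tau_0,\tau_1,\dots,\tau_n)$ the Jacobian matrix is block triangular and nonsingular. Each antilinear block reverses orientation, so the determinant has sign $(-1)^{|S'|}$.

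The Jacobian of $f_j$ therefore has sign $\varepsilon(-1)^{|R|}$, where $\varepsilon$ does not depend on $R$, $j$ or $w$. To find $\varepsilon$, take $w=\frac12$ and $j=0$. Then $\Pi$ is the Cauchy matrix $C=[1/(1-z_k\bar z_l)]$, all of whose minors are nonzero, and $\Delta_0=\{\emptyset\}$. Hence $\deg f_0=\varepsilon$. On the other hand, $f_0(a)=|a|^2$ takes the value $1$ only at $a=1$, so $\deg f_0=1$. □

*Proof of Theorem 3.2.* By Lemma 3.3, $f_j$ is proper and its degree is locally constant on the $j$-regular data. So is the right member of (3.2). We may therefore perturb the data.

First make the nodes distinct. Then replace $w$ by $w+\epsilon$, which replaces the matrix $\Pi$ by $\Pi+2\epsilon C$. Each minor is a polynomial in $\epsilon$ with nonzero leading coefficient, so we may assume that all minors are nonzero. By Lemma 3.4, $P^\circ$ is a regular value, and $\deg f_j$ is the sum of $(-1)^{|R|}$ over the sets (3.3). The other members of $\Delta_j$ come in pairs $R$, $R\cup\{0\}$, whose contributions to (3.2) cancel.

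The last assertion follows from Sard's theorem, since the regular values of a proper map form an open set. □

**Corollary 3.5.** *Suppose the nodes are distinct and all principal minors of $\Pi$ are nonzero.*

(i) *The degree of $f_j$ is the Euler characteristic of the set of $a\in\mathcal L_j(w)$ that vanish at no node.*

(ii) *Suppose $\Delta_j$ is a cone, that is, for some $k$ we have $R\cup\{k\}\in\Delta_j$ for all $R\in\Delta_j$. Then $f_j$ omits a nonempty open subset of $\mathfrak P_+$.*

*Proof.* The points of $\mathcal L_j(w)$ vanishing at the nodes in $R$ form a copy of the leaf $\mathcal L_{j-|R|}$ of the subproblem $S$. By Theorem 2.1 this set is diffeomorphic to $\mathbb R^{2(n-|R|)}$ if $R\in\Delta_j$, and is empty otherwise. Inclusion–exclusion for the compactly supported Euler characteristic gives the sum (3.2). On a semialgebraic manifold of even dimension this is also the ordinary Euler characteristic, which proves (i).

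For (ii), renumber the nodes so that $k=0$. No $R$ satisfies (3.3), so $P^\circ$ is omitted. The image of a proper map is closed. □

**Remark 3.6.** Computing a degree by principal pivoting is standard for real linear complementarity problems [11]. Equations of the form (1.6) also describe load flow in lossless power networks, which Baillieul and Byrnes [3] studied by critical point methods. Part (i) above is analogous to Huh's formula for the maximum likelihood degree [17]. When the sum (3.2) vanishes and $\Delta_j$ is not a cone, our results do not decide whether $f_j$ is onto.

## 4. Some indefinite interpolation problems in signal processing and systems theory

In the covariance extension problem all nodes are at the origin. One is given $c_0\in\mathbb R$ and $c_1,\dots,c_n\in\mathbb C$, and seeks

$$F(z)=\tfrac12c_0+c_1z+\dots+c_nz^n+O(z^{n+1}). \tag{4.1}$$

Put $c_{-k}=\bar c_k$ and $T_k=[c_{r-s}]_{r,s=0}^k$. Then $\Pi=T_n$ and $\Pi_S=T_{|S|-1}$. No positivity is assumed.

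**Theorem 4.1.** *Let $0\le j\le n$, and suppose $T_n$ has at least $n+1-j$ positive eigenvalues. Let $m$ be the least index for which $T_m$ has at least this many. Assume that $m=0$ or $\det T_{m-1}\ne0$. Then $f_j$ is proper and onto, and*

$$\deg f_j=(-1)^{n-m}\binom nm. \tag{4.2}$$

*If, moreover, $j=n+1-\nu_+(T_n)$, then for every $P\in\mathfrak P_+$ of exact degree $n$ there is a function $F=b/a$, with $a,b\in\mathcal V$, such that*

(i) *$F$ satisfies (4.1);*

(ii) *$2\operatorname{Re}F=P/|a|^2$ on $\mathbb T$;*

(iii) *$F$ has exactly $j$ poles in $\mathbb D$, the least number possible for an interpolant.*

*For $P$ in an open dense set there are at least $\binom nm$ different such functions.*

*Proof.* For $k\ge m$, the $(n+1-j)$-th largest eigenvalue of $T_k$ is positive. If $m>0$, then $T_{m-1}$ is nonsingular, so it has fewer than $n+1-j$ nonnegative eigenvalues. The same holds for its principal submatrices. Thus the data are $j$-regular, and $\Delta_j=\{R\mid|R|\le n-m\}$. By Theorem 3.2,

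$$\deg f_j=\sum_{i=0}^{n-m}(-1)^i\binom{n+1}i=(-1)^{n-m}\binom nm .$$

If $P$ has exact degree $n$, the origin is not a spectral zero, so $a(0)\ne0$. The remaining assertions follow from Corollary 2.5. □

For a positive sequence and $j=0$ we have $m=n$, and Theorem 4.1 is Georgiou's existence theorem [14], which he proved by degree theory. Uniqueness in that case was proved by Byrnes, Lindquist, Gusev and Matveev [10]. In [9], existence is deduced from uniqueness and properness. The next example shows that this route is closed for indefinite data.

**Example 4.2.** (*The limits of Theorem 4.1.*) In (a) and (b), take $n=2$ and $P=3+2\cos2\theta$.

(a) Let $(c_0,c_1,c_2)=(1,0,3)$. The least number of poles is one, $m=1$, and $\deg f_1=-2$. Write $a=a_0+a_1z+a_2z^2$, rotate so that $a_0>0$, and put $y=a_2+3a_0$. Then $P_a=P$ reads

$$a_0y=1,\qquad a_0a_1+y\bar a_1=0,\qquad|a_1|^2+|y|^2-8a_0^2=3.$$

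If $a_1=0$, then $a$ has an even number of zeros in $\mathbb D$. Otherwise $a_0=y=1$ and

$$a=1\pm i\sqrt{10}\,z-2z^2.$$

Each of these polynomials has one zero in $\mathbb D$. So there are exactly $\binom21$ solutions, and real data need not admit a real one.

(b) Let $(c_0,c_1,c_2)=(-1,0,3)$. The least number of poles is two, $m=2$, and $\deg f_2=1$. Nevertheless, both polynomials $a=1\pm2z+2z^2$ lie in $\mathcal A_2$ and satisfy $P_a=P$. Thus degree one does not imply uniqueness.

(c) The determinant condition cannot be dropped. Let $n=1$ and $(c_0,c_1)=(0,1)$. Then $\mathcal L_1$ is nonempty. But the coefficient of $z$ in $P_a$ is $|a_0|^2\ge0$, so $P=2-\cos\theta$ is not attained.

We turn to distinct nodes, where the degree can vanish even for regular data.

**Corollary 4.3.** *Suppose the nodes are distinct, all principal minors of $\Pi$ are nonzero, and $\kappa=\nu_-(\Pi)\le n$. Then*

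$$\deg f_\kappa=\sum_{(\Pi^{-1})_R<0}(-1)^{|R|}, \tag{4.3}$$

*where the sum is over the negative definite principal submatrices of $\Pi^{-1}$, including the empty one. If $\kappa=1$, then $f_1$ is onto if and only if the number of negative diagonal entries of $\Pi^{-1}$ is different from one.*

*Proof.* We have $R\in\Delta_\kappa$ exactly when the coordinate subspace $\mathbb C^S$ contains a maximal positive definite subspace for $\Pi$. This holds exactly when its $\Pi$-orthogonal complement is negative definite. That complement is $\Pi^{-1}\mathbb C^R$, on which the form has matrix $(\Pi^{-1})_R$. This proves (4.3).

If $\kappa=1$ and there are $s$ negative diagonal entries, then $\Delta_1$ consists of the empty set and $s$ singletons. Hence $\deg f_1=1-s$, and $f_1$ is onto if $s\ne1$. If $s=1$, then $\Delta_1$ is a cone and Corollary 3.5 applies. □

For instance, with two nodes and $\operatorname{Re}w_0>0>\operatorname{Re}w_1$, the leaf $\mathcal L_1$ is nonempty, yet an open set of spectral zeros cannot be assigned.

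The top leaf yields a result about stable systems. Call a rational function *strictly positive real* if it is analytic with positive real part for $|z|\ge1$, including infinity. Interpolation in that region is governed by the Pick condition. For nodes in $\mathbb D$, where the poles lie, positivity of the individual values is enough.

**Corollary 4.4.** *Let the nodes in $\mathbb D$ be arbitrary, and suppose that $\operatorname{Re}w(z_k)>0$ for each $k$. Let $P\in\mathfrak P_+$ have no spectral zero at a node. Then there is a strictly positive real function $F=b/a$, with $a,b\in\mathcal V$, that satisfies (1.1) and has $2\operatorname{Re}F=P/|a|^2$ on $\mathbb T$.*

*Proof.* For every nonempty $S$, the form $\Pi_S$ has a positive eigenvalue. So the data are $n$-regular, and $\Delta_n$ consists of all proper subsets of $\{0,\dots,n\}$. Theorem 3.2 gives $\deg f_n=(-1)^n$. Choose $a\in f_n^{-1}(P)$. It has degree $n$, all its zeros lie in $\mathbb D$, and none is a node. Hence $b/a$ is an interpolant that is analytic for $|z|\ge1$, including infinity. Its real part is positive there by the minimum principle. □

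For positive definite Pick matrices and $j=0$, existence of Nevanlinna–Pick interpolants with prescribed spectral zeros is due to Georgiou [15]. Uniqueness was established in [16, 6], and smooth dependence in [8]. See [12] for a more recent treatment by a Riccati-type equation. For indefinite data, solutions of unrestricted degree have linear fractional parameterizations [1, 4, 5], and rational solutions that are unimodular on the boundary are studied in [2]. We know of no earlier description of the degree-constrained leaves, or of the assignability of their spectral zeros, in the indefinite case.
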